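# The exact cost of binning in Gaussian deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bin-and-smooth deconvolution replaces a sample from a normal location mixture by its histogram. We compute the cost of this step in Le Cam deficiency. The bins are fixed in advance, and the mixing distribution ranges over a class with tails $\exp(-|\mu|^\alpha)$, $\alpha>2$, or with bounded support ($\alpha=\infty$). Put $d=\log n/\{(1-2/\alpha)\log\log n\}$. With $(1-\epsilon)d$ bins, no number of binned observations can replace $n$ exact ones, while with $(1+\epsilon)d$ bins, $n^{1+o(1)}$ suffice. With $D$ bins, where $d\ll D\ll d^{5/4}$, the sample must be enlarged by the fraction $(4/3+o(1))(d/D)^2$, and this is enough. With $D\sim\kappa d^{5/4}$ bins and no extra observations, the smallest deficiency tends to $2\Phi(c_*/\kappa^2)-1$. Both $c_*\approx0.269$ and the optimal spacing of the bins are explicit. The lower bounds hold for all Borel partitions.

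## 1 Binning in mixture models

### 1.1 Introduction

Let $y_1,\dots,y_n$ be generated by
$$y_i\mid\mu_i\sim N(\mu_i,1),\qquad \mu_i\overset{i.i.d.}{\sim}G,$$
so that their density is $m_G=\phi*G$, with $\phi$ the standard normal density. To estimate $G$, Madrid-Padilla, Polson and Scott (2015) reduce the sample to counts in $D$ bins and then maximize a penalized likelihood. Their consistency theorem places only qualitative conditions on the bins, and they settle on $D=250$ by experiment.

The binning step limits what any later step can achieve. In this paper we determine that limit, with exact constants, for classes of mixing distributions with tails lighter than Gaussian. We find how many bins are indispensable, how many extra observations repair a coarse histogram, and how much is lost when there are no extra observations. Each answer is optimized over all partitions of the line that are fixed in advance.

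## 2 Connections with previous work

Grouping normal data into bins of width $\Delta$ loses a fraction of about $\Delta^2/12$ of the information on the mean (Fisher, 1922). In a regular model of fixed dimension the loss therefore vanishes as the bins shrink. Optimal bins for squared error follow the cube-root rule of Panter and Dite (1951), and the last step of our Lemma 7 is their argument.

For Hölder classes, binning is a standard step in proofs of asymptotic equivalence (Carter, 2002). Ray and Schmidt-Hieber (2018) give matching rates for the deficiency between density estimation and white noise. Exact deficiencies are rarely available, but Hansen and Torgersen (1974) found them for linear normal experiments. Our Lemma 4 is an asymptotic version of their result. Localization by a pilot sample is also standard (Nussbaum, 1996).

For Gaussian deconvolution, Wager (2015) showed that the problem behaves locally like a parametric one of low dimension. Chen and Wu (2026) found the minimax squared Hellinger risk for bounded support, which has order $d/n$. We use their orthogonal polynomials, and parts (i) and (iv) of our Lemma 5 follow their Lemmas 9 and 10. Perturbations of a normal prior, as in our Lemma 9, appear in Kim (2014) and Polyanskiy and Wu (2021). These papers study exact observations. Hundrieser et al. (2025) treat binned data from finite mixtures, with polynomially many bins in their main theorems.

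We have found no published computation of the deficiency of binned counts in nonparametric Gaussian deconvolution. The main new ingredient is a sharp lower bound on the information lost by an arbitrary partition as the dimension grows (Lemma 7).

## 3 The cost of a histogram

### 3.1 Overview of approach

Let $\mathcal G$ be a class of mixing distributions and $\mathcal I$ a countable Borel partition of $\mathbb R$. Write $Q_G$ for the law of the cell counts of $n'$ draws from $m_G$. The deficiency (Le Cam, 1964) of these counts relative to $n$ exact observations is
$$\delta(\mathcal I;n',n)=\inf_K\sup_{G\in\mathcal G}\mathrm{TV}\big(KQ_G,\;m_G^{\otimes n}\big),$$
where $K$ ranges over Markov kernels. For losses in $[0,1]$, the risk of every procedure based on the exact sample can be matched from the counts to within $\delta$. We write $\delta_D(n',n)$ for the infimum over partitions with at most $D$ cells.

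We reduce both experiments to Gaussian shifts and then compare their information matrices.

### 3.2 Binned counts

Our upper bounds use the following histograms. Take an integer $N$ close to $d$, a number $b>2$, and a continuous positive *profile* $a$ on $[-b,b]$. Cut $[-b\sqrt N,b\sqrt N]$ into $D-2$ intervals over which $1/a(y/\sqrt N)$ has equal integrals, and add the two outer half-lines. As $D\to\infty$, the bin at $y$ has length
$$(1+o(1))\,\Delta\,a(y/\sqrt N),\qquad \Delta=\frac{\sqrt N}{D-2}\int_{-b}^b\frac{dx}{a(x)}.\tag{1}$$

### 3.3 A toy example

A heuristic calculation explains the results. Let $h_j$ be the orthonormal Hermite polynomials, and consider $\phi\,(1+n^{-1/2}\sum_{j=1}^d\theta_jh_j)$. Here $d$ is the number of moments of $G$ that the sample can detect. Since $h_j'=\sqrt j\,h_{j-1}$, bins of width $\Delta$ lose a fraction $j\Delta^2/12$ of the information on $\theta_j$.

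About $d$ bins are needed to identify $\theta$. Extra observations must cover the largest loss, $d\Delta^2/12$. Without extra observations, what matters is the Euclidean norm of the losses, which has order $d^{3/2}\Delta^2$. Finally, the functions $h_j^2\phi$ concentrate on $[-2\sqrt d,2\sqrt d]$, so only that interval needs fine bins.

## 4 Theoretical properties

**Assumptions and definitions.**

**Assumption 1.** Fix $\alpha\in(2,\infty]$ and $c_0>0$. If $\alpha<\infty$, then $\mathcal G$ consists of all $G$ with $\int\exp(|\mu/c_0|^\alpha)\,dG\le2$. If $\alpha=\infty$, it consists of all $G$ supported in $[-c_0,c_0]$.

**Assumption 2.** Partitions may depend on $n$ and $\mathcal G$, but not on the data.

Let $\Phi$ be the standard normal distribution function, and define
$$d=\frac{\log n}{(1-2/\alpha)\log\log n},\qquad w(x)=\frac{(x^4+2x^2+6)\sqrt{(4-x^2)_+}}{60\pi},\qquad c_*=\frac{\big(\int w^{1/5}\big)^{5/2}}{24\sqrt2}.$$

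**Theorem 1.** *Under Assumptions 1 and 2, the following hold as $n\to\infty$.*

*(a) If $\limsup D/d<1$, then $\delta_D(n',n)\to1$ for every sequence $n'$. If $\liminf D/d>1$, then $\delta_D(n',n)\to0$ for some $n'=n^{1+o(1)}$.*

*(b) Suppose $D/d\to\infty$ and $D/d^{5/4}\to0$. Let $n'=\lceil n(1+\gamma d^2/D^2)\rceil$ with $\gamma\ge0$ fixed. Then*
$$\delta_D(n',n)\to\begin{cases}1,&\gamma<4/3,\\0,&\gamma>4/3.\end{cases}$$

*(c) If $D/d^{5/4}\to\kappa\in(0,\infty)$, then*
$$\delta_D(n,n)\to2\Phi(c_*/\kappa^2)-1.$$

In (b) the bound is attained by equal bins on an interval slightly larger than $[-2\sqrt d,2\sqrt d]$. In (c) it is approached as the density of cut points approaches a multiple of $w(y/\sqrt d)^{1/5}$.

Numerical integration gives $c_*\approx0.269$. Equal widths achieve $2/(3\sqrt6)\approx0.272$ in place of $c_*$. Hence no partition saves more than about half a percent of the bins, compared with equal widths on the right interval.

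The second theorem treats the evenly spaced bins of the bin-and-smooth procedure.

**Theorem 2.** *Under Assumption 1, let $\mathcal I$ be a fixed grid of width $\Delta$ on $\mathbb R$, where $\sqrt d\,\Delta\to0$ and $d^{3/2}\Delta^2\to\lambda\in(0,\infty]$. Let $n'=\lceil n(1+\gamma d\Delta^2/12)\rceil$. If $\gamma>1$, then $\delta(\mathcal I;n',n)\to0$. If $0\le\gamma<1$, then*
$$\delta(\mathcal I;n',n)\to2\Phi\Big(\frac{\lambda(1-\gamma)^{3/2}}{24\sqrt6}\Big)-1.$$

Thus deconvolution multiplies the classical grouping loss $\Delta^2/12$ by exactly $d$. By merging or splitting bins, it follows that the grid counts are asymptotically sufficient if and only if $\Delta=o(d^{-3/4})$.

## 5 Discussion

The sample extends to about $\pm\sqrt{2\log n}$, but fine bins are needed only out to about $\pm2\sqrt d$. A grid covering the whole sample can therefore be shortened by a factor of order $\sqrt{\log\log n}$. In regimes (b) and (c), almost nothing more can be gained after that.

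The lower bounds hold for every class containing $\mathcal G$. The upper bounds do not cover Gaussian or heavier tails, such as those in the simulations of Madrid-Padilla et al. We also do not determine the exact sample inflation when $D/d$ tends to a finite limit above one. Since $d$ grows slowly, the limits should not be read as finite-sample prescriptions.

## A Technical supplement

Fix $T>0$ and put $N=\lfloor Td\rfloor$. We take $T>1$ for upper bounds and $T<1$ for lower bounds. Let $L=\log n$ and $M=c_0(3L)^{1/\alpha}$. Constants $c,C>0$ do not depend on $n$. We have
$$e^{Cd}=n^{o(1)},\qquad M\log d=o(\sqrt d),\qquad (M^2/d)^d=n^{-1+o(1)}.\tag{2}$$

We use two classical inequalities.

- **Hypercontractivity** (Nelson, 1973). A polynomial of degree at most $j$ satisfies $\|P\|_{L^r(\phi)}\le(r-1)^{j/2}\|P\|_{L^2(\phi)}$ for $r\ge2$. With Hölder's inequality this gives $\|P\|_{L^2(\phi)}\le3^j\|P\|_{L^1(\phi)}$.
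- **Anderson's inequality** (1955). Translating a symmetric convex set does not increase its measure under a centred Gaussian law.

### A.1 Gaussian experiments

For $\Lambda\succeq0$, let $\mathcal N(\Lambda)$ be the experiment that observes a normal vector with mean $\Lambda\theta$ and covariance $\Lambda$, where $\theta\in\mathbb R^N$. It becomes more informative as $\Lambda$ increases. Two sequences of experiments are *asymptotically equivalent* if both deficiencies tend to zero.

**Lemma 3.** *Let $P$ be a probability measure on $\mathbb R$ or on a countable set. Let $\xi$ be an $\mathbb R^N$-valued function with mean zero, covariance $\Sigma$, and $\int|\xi|^rdP\le n^{o(1)}$ for each fixed $r$. Let $n'=n^{1+o(1)}$. Consider a family of laws with $P$-densities $1+n^{-1/2}\theta^\top\xi+R$, where uniformly $|\theta|\le n^{o(1)}$ and $n'\int R^2dP\to0$. Then $n'$ independent draws are asymptotically equivalent to $\mathcal N(n'\Sigma/n)$.*

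*Proof.* Rescaling $\xi$, we may assume $n'=n$. Let $\bar\xi$ be $\xi\,1\{|\xi|\le n^{0.01}\}$ minus its mean. Then $\int|\xi-\bar\xi|^2dP$ decays faster than any power of $n$.

Put $z=n^{-1/2}\theta^\top\bar\xi$, so that $|z|\le n^{-0.48}$. The law with $P$-density proportional to $e^z$ has density $1+z+O(n^{-0.96})$. Its squared Hellinger distance from the given law is $o(1/n)$, so we may sample from it instead.

Let $\nu=n^{-0.01}$ and adjoin an independent normal vector $Z$ with mean $\nu\theta$ and covariance $I$. This changes the experiment by at most $\nu|\theta|\to0$. The statistic $S=n^{-1/2}\sum_i\bar\xi(y_i)+\nu Z$ is now sufficient. Its mean and covariance are $(\Sigma+\nu^2I)\theta$ and $\Sigma+\nu^2I$, up to $O(n^{-0.4})$ in Euclidean and Hilbert–Schmidt norm.

For measurable $|f|\le1$, the third directional derivatives of $x\mapsto\mathbb Ef(x+\nu Z)$ are at most $C\nu^{-3}$. Replace the summands of $S$ one at a time by normal vectors with the same mean and covariance. By Taylor's formula this costs $O(\nu^{-3}n^{-1/2}n^{0.03})=o(1)$ in total variation. Correcting the mean and covariance costs $O(n^{-0.4}\nu^{-2})=o(1)$.

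We have reached $\mathcal N(\Sigma+\nu^2I)$. By sufficiency, this is also the result of adjoining $Z$ to $\mathcal N(\Sigma)$. ∎

Write $\delta(\Lambda)$ for the deficiency of $\mathcal N(\Lambda)$ relative to $\mathcal N(I)$, and put $\Psi(s)=2\Phi(s/\sqrt8)-1$.

**Lemma 4.** *(i) Let $X=(I-\Lambda)_+$. If $\|X\|_{op}\to0$ and $\limsup\|X\|_{HS}\le s$, then $\limsup\delta(\Lambda)\le\Psi(s)$ for any parameter set.*

*(ii) Suppose $B\succeq0$, $\|B\|_{op}/\|B\|_{HS}\to0$, and*
$$\liminf\frac{\operatorname{tr}B(I-\Lambda)}{\|B\|_{HS}}\ge s\in(0,\infty].$$
*Then $\liminf\delta(\Lambda)\ge\Psi(s)$ on the parameter set $|\theta|\le N^2$.*

*Proof.* Diagonalize $\Lambda$, and let $x_j\in[0,1]$ be the eigenvalues of $(I-\Lambda)_+$. We may assume $s<\infty$.

(i) From $\mathcal N(\Lambda)$ we can generate a normal vector with mean $\theta$ and covariance $(I-X)^{-1}$. Its log likelihood ratio against covariance $I$ is $\frac12\sum\{x_jz_j^2+\log(1-x_j)\}$. Along a subsequence with $\|X\|_{HS}\to s_1\le s$, this is asymptotically normal under covariance $I$, with mean $-s_1^2/4$ and variance $s_1^2/2$. The total variation distance therefore tends to $\Psi(s_1)$.

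(ii) Restrict $\theta$ to the coordinates with $x_j>0$. The diagonal entries $\beta_j\geq0$ of $B/\|B\|_{HS}$ satisfy $\sum\beta_j^2\le1$ and $\sum\beta_jx_j\ge s-o(1)$.

Truncate the $x_j$ at $\eta=(\max\beta_j)^{1/3}\to0$. If afterwards $\sum x_j^2<s^2$, then at most $s^2/\eta^2$ terms were truncated, and $\sum\beta_jx_j$ fell by at most $s^2\eta$. By Cauchy–Schwarz, $\liminf\sum x_j^2\ge s^2$ in either case. Decreasing the $x_j$ only adds information, so we may assume $\max x_j\to0$ and $\sum x_j^2\to s^2$.

Let $\mathcal C=\{z:\sum x_j(z_j^2-1)\le s^2/2\}$. In $\mathcal N(I)$ the observation lies in $\theta+\mathcal C$ with probability tending to $\Phi(s/\sqrt8)$.

Give the coordinates of $\theta$ independent centred normal priors of variance $N$. Then $|\theta|\le N^2$ with probability tending to one. In the other experiment the posterior variances are $(1-x_j+1/N)^{-1}$. With these variances, $\sum x_j(z_j^2-1)$ is asymptotically normal with mean $s^2$ and variance $2s^2$. By Anderson's inequality, any randomized estimate lies in $\theta+\mathcal C$ with average probability at most $\Phi(-s/\sqrt8)+o(1)$. Subtracting the two probabilities proves the claim. ∎

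### A.2 Polynomial scores

Let $H$ be a distribution on $[-M,M]$ and write $m_H=\phi e^\psi$. The functions $\psi'$ and $\psi''$ are the posterior mean and variance, so $|\psi'|\le M$ and $0\le\psi''\le M^2$. Also $|\psi(y)|\le M|y|+M^2/2$.

Let $p_j$ be the orthonormal polynomials for the weight $\omega=\phi e^{-\psi}$, with positive leading coefficients. Norms of polynomials refer to $\omega$. The functions $u_j=p_je^{-\psi}$ are orthonormal in $L^2(m_H)$. The mean-zero part of their span for $j\le N$ is
$$U_H=\operatorname{span}\{h_je^{-\psi}:1\le j\le N\}.$$
Define $Ap_j=\sqrt j\,p_{j-1}$, so that $A^*p_j=\sqrt{j+1}\,p_{j+1}$. When $H$ is the point mass at zero, $p_j=u_j=h_j$, differentiation is $A$, and multiplication by $y$ is $A+A^*$. We call this the *Hermite case*.

**Lemma 5.** *The following hold uniformly in $H$.*

*(i) On polynomials of degree $O(d)$, multiplication by $y$ is $A+A^*+O(M)$ and differentiation is $A+O(M\log d)$, in operator norm.*

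*(ii) For fixed $b>2$ and $r\ge0$, and $\deg P\le N$, we have $\int_{|y|\ge b\sqrt N}|y|^rP^2\omega\le Ce^{-cd}\|P\|^2$.*

*(iii) For fixed $r$ and $j\le N$, we have $\int|u_j|^rm_H\le n^{o(1)}$.*

*(iv) For $G$ on $[-M,M]$, the distance in $L^2(m_H)$ from $m_G/m_H-1$ to $U_H$ is at most $n^{-T/2+o(1)}$.*

*Proof.* (i) Integration by parts gives
$$\langle P',Q\rangle+\langle P,Q'\rangle=\langle(y+\psi')P,Q\rangle.$$
Taking $P=Q=p_j$ gives $|\langle yp_j,p_j\rangle|\le M$. Put $c_j=\langle yp_{j-1},p_j\rangle>0$. Comparing leading coefficients gives $\langle p_j',p_{j-1}\rangle=j/c_j$. Hence $|j/c_j-c_j|\le M$, and so $|c_j-\sqrt j|\le M$. Multiplication by $y$ is tridiagonal, so it is within $3M$ of $A+A^*$.

The matrix of differentiation is the strictly upper triangular part of the matrix of $y+\psi'$. A triangle of size $O(d)$ splits dyadically into $O(\log d)$ families of blocks, each family having disjoint rows and columns. The contribution of $\psi'$ therefore has norm $O(M\log d)$.

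(ii) By (i), $\|y^lP\|\le(2\sqrt{N+l}+3M)^l\|P\|$. Apply Markov's inequality with $l=\lfloor\eta N\rfloor$, where $2\sqrt{1+\eta}<b$.

(iii) By Cauchy–Schwarz, $\|p_j\|_{L^1(\phi)}\le\|p_j\|=1$. Hypercontractivity gives $\|p_j\|_{L^{2r}(\phi)}\le e^{Cd}$. Since $\int e^{2r|\psi|}\phi\le Ce^{CM^2}$, another use of Cauchy–Schwarz proves the claim.

(iv) The generating function of the Hermite polynomials gives
$$\frac{m_G}{m_H}-1=e^{-\psi}\sum_{j\ge1}\frac{h_j}{\sqrt{j!}}\int\mu^j\,d(G-H).$$
Hypercontractivity gives $\|h_j\|\le Ce^{CM^2}3^{j/2}$. The terms with $j>N$ thus have total norm at most $Ce^{CM^2}\sum_{j>N}(3eM^2/j)^{j/2}$. Now use (2). ∎

### A.3 Information lost by a regular histogram

Let $\Pi$ be conditional expectation given the cell, under $m_H$. The *loss matrix* is
$$E_H=\Big(\int(u_i-\Pi u_i)(u_j-\Pi u_j)\,m_H\Big)_{0\le i,j\le N}.$$

For a polynomial $g$, let $F_g$ be the block with indices $0,\dots,N$ of the matrix
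$$N^{-1}A^*g\big((A+A^*)/\sqrt N\big)A.$$
This matrix is banded and does not depend on $H$. For example, $F_1=\operatorname{diag}(j/N)$. Along each diagonal, its entries are fixed linear combinations of products of factors $\sqrt{(j+i)_+/N}$, with $i$ a fixed integer.

The traces of such matrices are computed as in Kac, Murdock and Szegő (1953). With $t=j/N$, the entry $(j,j+l)$ is, up to a uniform $o(1)$, the $l$th Fourier coefficient of $\vartheta\mapsto t\,g(2\sqrt t\cos\vartheta)$. For $0\le\tau<1$, let $B_{g,\tau}$ be $F_g$ with the rows and columns $j\le\tau N$ set to zero. Define
$$w_\tau(x)=\int_{\max(\tau,x^2/4)}^1\frac{t^2\,dt}{\pi\sqrt{4t-x^2}}\quad\text{for }|x|<2,$$
and $w_\tau=0$ elsewhere. This function is continuous, and positive on $(-2,2)$. The substitution $t=x^2/4+z^2$ shows that $w_0=w$.

Parseval's identity in each row, followed by a Riemann sum over the rows, gives for polynomials $f,g$
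$$\|B_{g,\tau}\|_{op}=O(1),\qquad\frac{\operatorname{tr}F_fB_{g,\tau}}N\to\int fg\,w_\tau,\qquad\frac{\|B_{g,\tau}\|_{HS}^2}N\to\int g^2w_\tau.\tag{3}$$
The trace of $B_{g,\tau}$ itself carries the weight $t$ in place of $t^2$. So for $g\ge0$ and $\tau>0$,
$$\lim N^{-1}\operatorname{tr}B_{g,\tau}\le\tau^{-1}\int g\,w_\tau.\tag{4}$$

**Lemma 6.** *Let $b>2$, let $a$ be continuous and positive on $[-b,b]$, and let $1/N\le\Delta=o(N^{-1/2})$. Suppose that, uniformly for $|y|<b\sqrt N$, the cell containing $y$ is an interval of length $(1+o(1))\Delta a(y/\sqrt N)$. Then for each polynomial $g$, uniformly in $H$,*
$$\Big\|\frac{12}{N\Delta^2}E_H-F_g\Big\|_{op}\le\max_{[-b,b]}|g-a^2|+o(1).$$

*Proof.* Let $u=Pe^{-\psi}$, with $\deg P\le N$ and $\|P\|=1$. By Lemma 5(i), in $L^2(m_H)$ we have $\|u'-e^{-\psi}AP\|=o(\sqrt N)$ and $\|u''\|=O(N)$.

On an interval $J$ of length $\ell$, with Lebesgue measure,
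$$\min_c\|u-c\|_{L^2(J)}=\frac{\ell}{\sqrt{12}}\|u'\|_{L^2(J)}+O\big(\ell^2\|u''\|_{L^2(J)}\big).$$
This is exact for linear $u$, and follows in general by subtracting a tangent line.

On each cell meeting the window $|y|<b\sqrt N$, the density $m_H$ is constant up to a factor $1+O(\sqrt N\Delta)$. Contributions from outside the window are exponentially small, by Lemma 5(ii). Summing over cells with Minkowski's inequality gives
$$\int(u-\Pi u)^2m_H=\frac{\Delta^2}{12}\int_{|y|<b\sqrt N}a(y/\sqrt N)^2(AP)^2\omega+o(N\Delta^2).$$
Replacing $a^2$ by $g$ changes the integral by at most $N\max|g-a^2|$. By Lemma 5, extending it to $\mathbb R$ and replacing $y$ by $A+A^*$ changes it by $o(N)$. What remains is $N$ times the quadratic form of $F_g$. ∎

### A.4 Information lost by an arbitrary partition

**Lemma 7.** *In the Hermite case, let $E$ be the loss matrix of a Borel partition with at most $D$ cells. Suppose $\varepsilon=N/D\to0$ and $\operatorname{tr}E=O(N\varepsilon^2)$. Let $g$ be the square of a polynomial and $B=B_{g,\tau}$. Then*
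$$\liminf\frac{\operatorname{tr}EB}{N\varepsilon^2}\ge\frac1{12}\Big(\int(gw_\tau)^{1/3}\Big)^3.$$

*Proof.* Note that $B\succeq0$. Put $h=(h_0,\dots,h_N)$ and $|z|_B^2=z^\top Bz$, so that
$$\operatorname{tr}EB=\int|h-\Pi h|_B^2\,\phi.$$
This is the error made in approximating the curve $h$ by $D$ points. We find the speed of the curve, show that each cell is essentially short, and then linearize.

**Step 1: the speed.** Let $v=\phi|h'|_B^2$ and $K_r=\phi\sum_{j\le r}h_j^2$. We claim that
$$N^{-3/2}v(\sqrt Nx)\to g(x)w_\tau(x),\qquad r^{-1/2}K_r(\sqrt r\,x)\to\frac{\sqrt{(4-x^2)_+}}{2\pi}\tag{5}$$
in $L^1$ on compact sets, and that the left sides are uniformly bounded.

The integral of a polynomial $f$ against the first left side is $N^{-1}\operatorname{tr}F_fB$. So (3) and the method of moments give weak convergence. Weak convergence in the second case is the semicircle law, which follows from the same computation without the weight $t^2$.

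To strengthen the convergence we bound total variations. The functions $\chi_j=h_j\sqrt\phi$ satisfy $2\chi_j'=\sqrt j\chi_{j-1}-\sqrt{j+1}\chi_{j+1}$. Hence, for fixed $l\ge0$,
$$2\Big(\sum_jc_j\chi_j\chi_{j+l}\Big)'=\sum_j\big(c_{j+1}\sqrt{j+1}-c_j\sqrt{j+l+1}\big)\chi_j\chi_{j+l+1}+\sum_j\big(c_j\sqrt{j+l}-c_{j-1}\sqrt j\big)\chi_j\chi_{j+l-1}.$$
If $(c_j)$ is supported in $[0,N]$ and has total variation $O(1)$, the right side has $L^1$ norm $O(\sqrt N)$, because $\int|\chi_i\chi_j|\le1$.

By the description of the entries of $F_g$, the function $v/N$ is a fixed finite sum of such series. The function $K_r$ is one such series, with $r$ in place of $N$. Both left sides of (5) thus have uniformly bounded variation and vanish at infinity. Helly's selection theorem proves the claim.

**Step 2: good points.** Fix $b<2$ and $\eta>0$ with $b<2\sqrt{1-\eta}$, and put $r=\lfloor(1-\eta)N\rfloor$. Call $y\in[-b\sqrt N,b\sqrt N]$ *good* if
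$$K_r(y)\ge c\sqrt N\qquad\text{and}\qquad\phi(y)|h(y)-\Pi h(y)|^2\le\sqrt N\varepsilon^{3/2}.$$
For small $c$, (5) shows that the first condition fails on a set of length $o(\sqrt N)$. By Markov's inequality and the bound on $\operatorname{tr}E$, the second fails on a set of length $O(\sqrt{N\varepsilon})=o(\sqrt N)$.

**Step 3: good points in one cell are close.** Let $x\ne y$ be good points in the same cell, with $\phi(x)\le\phi(y)$. Then
$$\sqrt{\phi(x)}\,|h(x)-h(y)|\le2N^{1/4}\varepsilon^{3/4}.$$
For odd $l\le\eta N$, the function
$$q(z)=\sin\Big(l\arcsin\frac{z-y}{4\sqrt N}\Big)$$
is a polynomial of degree $l$. It vanishes at $y$ and is bounded by one on $[-2\sqrt N,2\sqrt N]$.

Let $P$ be $\sum_{j\le r}h_j(x)h_j$, normalized to have norm one. Let $J$ be the block of $A+A^*$ with indices at most $N$, so that $\|J\|_{op}\le2\sqrt N$. Since $\deg(qP)\le N$, the coefficient vector of $qP$ is $q(J)$ applied to that of $P$. Hence $\|qP\|\le1$, and
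$$|q(x)|\sqrt{K_r(x)}=\sqrt{\phi(x)}\,|(qP)(x)-(qP)(y)|\le2N^{1/4}\varepsilon^{3/4}.$$
Therefore $|q(x)|\le C\varepsilon^{3/4}$.

Put $\beta=\arcsin\{|x-y|/(4\sqrt N)\}$, and take the largest odd $l\le\min\{\eta N,\pi/(2\beta)\}$. Then $|q(x)|=\sin(l\beta)\ge c\min(N\beta,1)$. Since $\varepsilon\to0$, we conclude that
$$|x-y|\le C\varepsilon^{3/4}N^{-1/2}.$$

**Step 4: linearization.** Let $S$ be the set of good points in a cell, and let $y_S$ maximize $v$ on its closure. By Step 3, $\phi$ is constant up to a factor $1+o(1)$ on the convex hull of $S$.

We have $\phi|h''|^2\le N^2K_N\le CN^{5/2}$. Replace $h$ on each $S$ by its tangent line at $y_S$. The total squared error in $L^2(\phi)$ is
$$O\big(\sqrt N\cdot\varepsilon^3N^{-2}\cdot N^{5/2}\big)=o(N\varepsilon^2).$$

Every measurable set satisfies $\int_S(y-y_0)^2dy\ge|S|^3/12$ for all $y_0$. So the squared $B$-distance from the tangent line to any fixed vector, integrated against $\phi$ over $S$, is at least $(1-o(1))v(y_S)|S|^3/12$. By convexity, Step 2 and (5),
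$$\sum_Sv(y_S)|S|^3\ge\sum_S\Big(\int_Sv^{1/3}\Big)^3\ge\frac1{D^2}\Big(\int_{\rm good}v^{1/3}\Big)^3=N\varepsilon^2\Big(\int_{-b}^b(gw_\tau)^{1/3}+o(1)\Big)^3.$$
Apply Minkowski's inequality and let $b\uparrow2$. ∎

### A.5 Reduction to information matrices

Let $\Sigma_H$ be the compression of $I-E_H$ to $U_H$.

**Lemma 8.** *Let $T>1$ and $n\le n'\le n^{1+o(1)}$. Suppose that, for every $H$ on $[-M,M]$, each cell has $m_H$-probability at least $e^{-Cd}$ and $\Sigma_H\succeq e^{-Cd}I$. Then, with parameter set $\mathbb R^N$ on the right,*
$$\delta(\mathcal I;n',n)\le\sup_H\delta(\Lambda_H)+o(1),\qquad\Lambda_H=\frac{n'-\lfloor n/d\rfloor}{n}\,\Sigma_H.$$

*Proof.* Each $G\in\mathcal G$ puts mass at most $2n^{-3}$ outside $[-M,M]$. Conditioning on that interval changes both experiments by $o(1)$. It therefore suffices to treat all $G$ on $[-M,M]$.

A random ordering turns the counts into independent cell labels. Use $\lfloor n/d\rfloor$ of them as a pilot sample. Let $\pi(G)$ be the vector of cell probabilities. From a finite Euclidean $1/n$-net of these vectors, choose $\pi(H)$ closest to the pilot frequencies. Then $\mathbb E|\pi(G)-\pi(H)|\le C\sqrt{d/n}$.

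Let $\xi$ be an orthonormal basis of $U_H$. By Lemma 5(iv),
$$m_G/m_H=1+n^{-1/2}\theta^\top\xi+R,\qquad\|R\|^2\le n^{-T+o(1)}.$$
Applying $\Pi$ gives
$$n^{-1/2}(\theta^\top\Sigma_H\theta)^{1/2}\le e^{Cd}|\pi(G)-\pi(H)|+\|R\|.$$
Hence $|\theta|\le e^{C'd}$ with probability tending to one, uniformly in $G$.

For fixed $H$, consider the set of $G$ satisfying this bound. By Lemmas 3 and 5(iii), the exact sample is asymptotically equivalent to $\mathcal N(I)$ on that set. The remaining labels have score $\Pi\xi$ and remainder $\Pi R$, so they are asymptotically equivalent to $\mathcal N(\Lambda_H)$. Both statements are uniform in $H$. The remaining labels are independent of the pilot, so we may apply to them the kernel belonging to the selected $H$. ∎

**Lemma 9.** *Let $T<1$. There are $\sigma\to0$ and distributions $G_\theta\in\mathcal G$, affine in $\theta$ for $|\theta|\le N^2$, on which the exact sample is asymptotically equivalent to $\mathcal N(I)$. For any partition and $n\le n'\le2n$, the counts are asymptotically equivalent to $\mathcal N(\Lambda)$, where $\Lambda=(n'/n)(I-E)$. Here $E$ is the Hermite loss matrix of the partition rescaled by $(1+\sigma^2)^{-1/2}$, with its vanishing row and column of index zero removed.*

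*Proof.* Put $\sigma=L^{1/\alpha-1/2}/\log L$ and $\rho=\sigma/\sqrt{1+\sigma^2}$, so that $\rho^{-N}=n^{T/2+o(1)}$. Define
$$k_\theta(x)=n^{-1/2}\sum_{j=1}^N\theta_j\rho^{-j}h_j(x).$$
For standard normal $Z$ we have $h_j(x)=\mathbb E(x+iZ)^j/\sqrt{j!}$. So for $|x|\le4\sqrt L$ and $1\le j\le N$,
$$|h_j(x)|\le(CL/j)^{j/2}\le(CL/N)^{N/2}=n^{o(1)}.$$
Thus $k_\theta\to0$ uniformly on this interval. By hypercontractivity, $k_\theta\to0$ in $L^4(\phi)$ as well.

Let $\bar\phi$ be $\phi$ conditioned on $|x|\le4\sqrt L$. Let $G_\theta$ be the law of $\sigma X$, where $X$ has density $(1+k_\theta-\int k_\theta\bar\phi)\,\bar\phi$. If $\alpha=\infty$, its support shrinks to zero. If $\alpha<\infty$, then $|\sigma x/c_0|^\alpha=o(1)x^2$ on the support. In both cases $G_\theta\in\mathcal G$ for large $n$.

The discarded normal tail has mass $O(n^{-8})$. By Cauchy–Schwarz, the $\phi$-density of $X$ is therefore $1+k_\theta+O(n^{-2})$ in $L^2(\phi)$.

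For a standard normal pair with correlation $\rho$, Mehler's formula states that $\mathbb E[h_j(X)\mid Y]=\rho^jh_j(Y)$. Conditional expectation contracts $L^2$. So under $G_\theta$ the rescaled observation $y/\sqrt{1+\sigma^2}$ has $\phi$-density
$$1+n^{-1/2}\sum_j\theta_jh_j+O(n^{-2})\quad\text{in }L^2(\phi).$$
Apply Lemma 3 to this expansion and to its image under $\Pi$. ∎

### A.6 Proof of Theorem 1

**Step 1: part (a), lower bound.** Choose $T<1$ with $D\le N$ for large $n$. The cell probabilities of the family in Lemma 9 are an affine function of $\theta$ of rank at most $D-1<N$. They are therefore constant along some diameter of the ball $|\theta|\le N^2$.

Along that diameter, any kernel applied to the counts produces one fixed law, whatever $n'$ is. The exact sample is asymptotically a unit-variance normal shift over $[-N^2,N^2]$. The largest total variation distance from a fixed law to these shifts tends to one.

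**Step 2: part (a), upper bound.** Choose $T>1$ with $N+1\le D$, and cut the line at $t_i=i/\sqrt N$ for $1\le i\le N$. Every cell has probability at least $e^{-Cd}$.

For $u=Pe^{-\psi}\in U_H$ we have $\int_{-\infty}^yu\,m_H=\phi(y)Q(y)$, where $Q$ is a polynomial of degree below $N$ and $P=Q'-yQ$. At a cut point this integral is unchanged if $u$ is replaced by $\Pi u$. Hence $|Q(t_i)|\le e^{Cd}\|\Pi u\|$.

Consider the Lagrange basis polynomials for the nodes $t_i$. By Lemma 5(i), their numerators have norm at most $Ce^{CM^2}(C\sqrt N)^{N-1}$. Their denominators have modulus
$$(i-1)!\,(N-i)!\,N^{-(N-1)/2}\ge(c\sqrt N)^{N-1}.$$
Therefore $\|u\|\le C\sqrt N\|Q\|\le e^{Cd}\|\Pi u\|$, so $\Sigma_H\succeq e^{-Cd}I$ after enlarging $C$.

With $n'=\lceil ne^{C'd}\rceil$ and $C'$ large, we get $\Lambda_H\succeq I$. Lemma 8 finishes the proof.

**Step 3: parts (b) and (c), upper bounds.** Use the histogram of Section 3.2 with $T>1$ and $b>2$. Its cells have probability at least $e^{-Cd}$, and $\|E_H\|_{op}\to0$ by Lemma 6. So Lemma 8 applies.

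For (b) take $a=1$. By (1) and Lemma 6,
$$\|E_H\|_{op}\le(1+o(1))\,\frac{b^2T^2}{3}\,\frac{d^2}{D^2}.$$
If $\gamma>4/3$, choose $b$ and $T$ with $b^2T^2/3<\gamma$. Since $1/d=o(d^2/D^2)$, we have $\Lambda_H\succeq I$ for large $n$.

For (c), the matrix $I-\Lambda_H\succeq0$ is bounded above by the compression of $E_H+d^{-1}I$. Approximating $a^2$ by polynomials in Lemma 6 and using (1) and (3) gives
$$\limsup\,\sup_H\|I-\Lambda_H\|_{HS}\le\frac{T^{5/2}}{12\kappa^2}\Big(\int_{-b}^b\frac1a\Big)^2\Big(\int a^4w\Big)^{1/2}.\tag{6}$$
Take $a=(w+\eta)^{-1/5}$, and let $\eta\downarrow0$ and $T\downarrow1$. The right side tends to
$$s_*=\frac{(\int w^{1/5})^{5/2}}{12\kappa^2},\qquad\text{and}\qquad\Psi(s_*)=2\Phi(c_*/\kappa^2)-1.$$
Lemma 4(i) gives the upper bound. The constant quoted for equal widths comes from (6) with $a=1$, $b\downarrow2$ and $\int w=1/3$.

**Step 4: parts (b) and (c), lower bounds.** Take any sequence of partitions with at most $D$ cells, and apply Lemma 9 with $T<1$. Put $\varepsilon=N/D$, and set $\gamma=0$ in case (c). Then
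$$I-\Lambda\succeq E-(\gamma T^{-2}+o(1))\,\varepsilon^2I.\tag{7}$$
The quantity $\sqrt N\varepsilon^2$ tends to infinity in (b), and to $T^{5/2}/\kappa^2$ in (c).

If $\operatorname{tr}E/(N\varepsilon^2)\to\infty$ along a subsequence, then Lemma 4(ii) with $B=I$ shows that the deficiency tends to one along it. We may therefore assume $\operatorname{tr}E=O(N\varepsilon^2)$ and use Lemma 7.

For (b), let $B=B_{g,\tau}$ with $\tau>0$. By (4), (7) and Lemma 7,
$$\liminf\frac{\operatorname{tr}B(I-\Lambda)}{N\varepsilon^2}\ge\frac1{12}\Big(\int(gw_\tau)^{1/3}\Big)^3-\frac{\gamma}{T^2\tau}\int gw_\tau.$$
Squares of polynomials approximate $\min(k,1/w_\tau)$ uniformly on $[-2,2]$. Letting $k\to\infty$ brings the right side arbitrarily close to $16/3-4\gamma/(T^2\tau)$. If $\gamma<4/3$, this is positive for $T$ and $\tau$ close to one. Since $\|B\|_{HS}\asymp\sqrt N$, Lemma 4(ii) applies with $s=\infty$.

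For (c), let $B=B_{g,0}$. By (3) and Lemma 7, Lemma 4(ii) applies with
$$s=\frac{T^{5/2}}{12\kappa^2}\cdot\frac{\big(\int(gw)^{1/3}\big)^3}{\big(\int g^2w\big)^{1/2}}.$$
Let $g$ approximate $\min(k,w^{-2/5})$, and then let $k\to\infty$ and $T\uparrow1$. Both integrals tend to $\int w^{1/5}$, so $s\to s_*$. ∎

### A.7 Proof of Theorem 2

For the upper bound, take $T>1$, merge the cells that do not meet $(-3\sqrt N,3\sqrt N)$ into two half-lines, and use Lemma 8. For the lower bound, take $T<1$ and use Lemma 9.

In both cases apply Lemma 6 with $a=g=1$. Since $1/d=o(d\Delta^2)$ and $d\Delta^2\to0$, the matrix $I-\Lambda_H$, or $I-\Lambda$, is a compression of
$$\frac{N\Delta^2}{12}\Big\{\operatorname{diag}\Big(\frac jN-\frac\gamma T\Big)+o(1)\Big\},$$
where the error is in operator norm.

If $\gamma>1$, take $1<T<\gamma$. Then $\Lambda_H\succeq I$ for large $n$, and the deficiency tends to zero.

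If $\gamma<1$, put
$$s_T=\frac{\lambda(T-\gamma)^{3/2}}{12\sqrt3}.$$
For $T>1$ and $\lambda<\infty$, eigenvalue interlacing and a Riemann sum give $\limsup\sup_H\|(I-\Lambda_H)_+\|_{HS}\le s_T$. Lemma 4(i) then gives the upper bound $\Psi(s_T)$. When $\lambda=\infty$ the upper bound is trivial.

For $\gamma<T<1$, Lemma 4(ii) with $B=\operatorname{diag}\{(j/N-\gamma/T)_+\}$ gives the lower bound $\Psi(s_T)$. Letting $T\to1$ from both sides completes the proof. ∎
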